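\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[mathscr]{eucal}

\newtheorem{lemma}{Lemma}
\newcommand{\Amsc}{\mathscr{A}}
\newcommand{\mbbE}{\mathbb{E}}

\title{A Counting Proof of the Capacity of\\
Cooperative Fusion with Byzantine Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fusion center with an error-free polling channel collects a common message, over a discrete memoryless channel of capacity $C$, from an infinite network in which each sensor is independently Byzantine with probability $\beta$. Kosut and Tong showed that the capacity of this system is $C$ for $\beta<1/2$ and zero otherwise, using random binning and two Markov decision processes. A short proof of the full theorem is given that needs neither. A fixed committee votes yes or no on each piece of the message as it was received, and each round disposes of either a piece or a committee member. The number of codewords sent is therefore bounded in advance, and a union bound finishes the proof. The protocol is deterministic, has bounded length, and uses one ordinary channel code.
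\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{captured} sensor can be made to lie. It can also tell the truth for as long as that serves the attacker, so no initial test can establish that a sensor is safe to listen to. Kosut and Tong \cite{KT} proved that a fusion center able to poll its sensors nevertheless loses no rate to a minority of such sensors. This paper gives a simpler proof of their theorem.

\subsection{Cooperative Sensor Fusion}

In cooperative fusion the sensors hold a common message, and the fusion center polls them one at a time over a noisy uplink with input $X$ and output $Y$. If all of them can be trusted, one sensor can do all the work, and the best rate is the Shannon capacity
\begin{equation}\label{eq:C}
C=\max_{p(x)} I(X;Y).
\end{equation}
Yang and Tong \cite{YT} showed that polling still attains $C$ when some sensors are misinformed, meaning that they follow the protocol with a random message. Their fusion center finds a correctly informed sensor and then takes the whole message from it.

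\subsection{Byzantine Attack and Related Work}

A Byzantine sensor \cite{LSP} need not follow the protocol at all. The answer of \cite{KT} is to ``transmit-then-verify'': the message is cut into chunks, and a sensor keeps sending chunks until one of them fails a check. Each check uses a new random binning of all possible chunks, a new random sample of sensors, and a second codebook for the bin indices. Error probability and length are then bounded by analyzing two Markov decision processes. The conference version \cite{KTA} adds misinformed sensors and also relies on a Markov decision process. We know of no other proof of the theorem.

We keep the transmit-then-verify outline of \cite{KT}, as well as the attack used there for the converse. The other ingredients also have precedents. Confirming or denying a receiver's tentative decision, learned through feedback, is the method of Yamamoto and Itoh \cite{YI}. Pai and Han \cite{PH} have witnesses vote directly to a base station on a fusion result. Cutting a long task into segments, so that each failed segment can be charged to a discarded participant, is the player elimination technique of Hirt, Maurer, and Przydatek \cite{HMP}. Liang and Vaidya \cite{LV} use a related count, with one-bit flags, to dispense with hashing in Byzantine consensus on long values. Our contribution is to combine these ideas so that the stochastic analysis of \cite{KT} becomes unnecessary.

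\subsection{Main Result and Organization}

We prove, in the model of \cite{KT}, that the capacity is $C$ if the probability $\beta$ that a sensor is Byzantine is below $1/2$, and zero otherwise. Two changes make the direct part short.

First, the fusion center shows the verifiers the chunk it has received and asks whether it is right. An exact comparison takes the place of binning, so there are no collisions to guard against.

Second, one committee of $k$ sensors supplies both the senders and the verifiers. With $v$ chunks there are then fewer than $v+k$ rounds, whatever happens. The channel code is chosen \emph{after} $k$ and $v$, and can be made so reliable that with high probability no honest codeword is misread in the entire session. Recovery from channel errors never has to be analyzed.

Section~\ref{sec:model} states the model. Section~\ref{sec:main} proves the theorem, using only Shannon's coding theorem and textbook facts about entropy and probability. Section~\ref{sec:conc} notes two extensions.

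\section{Model and Definitions}\label{sec:model}

\subsection{Fusion Network and Communication Channels}

The network is infinite, and a randomly selected sensor is \emph{Byzantine} with probability $\beta$ and \emph{honest} otherwise. We number the sensors $1,2,\ldots$ in a random order, so that each is Byzantine independently with probability $\beta$. The fusion center and the honest sensors are not told which sensors are Byzantine.

Every uplink is the same discrete memoryless channel $q(y|x)$, with finite alphabets and capacity $C$ given by \eqref{eq:C}. The polling channel from the fusion center to the sensors is error free and has unlimited capacity.

\subsection{Transmission Protocol}

All sensors know a message $W$, uniform on $\{1,\ldots,M\}$ with $M\ge2$, and independent of which sensors are Byzantine. In slot $t$ the fusion center polls one sensor, which sends $X_t$. Given $X_t$ and everything earlier, the received symbol $Y_t$ has law $q(\cdot|X_t)$. The fusion center decides whom to poll, what to tell them, and when to stop on the basis of what it has received. It may also use private randomness $U$, independent of the message and of which sensors are Byzantine.

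An honest sensor chooses its symbol as the protocol prescribes, from $W$, the earlier outputs and polls, its own earlier symbols, and whatever the fusion center has told it. Byzantine sensors collude and send what they please when polled. They know the protocol, the message, and everything sent so far in either direction.

\subsection{Achievable Rates and Capacity}

The fusion center stops after $N$ slots and outputs $\hat W$. The \emph{rate} is $\log M/\mbbE(N)$, with logarithms to base 2, and the \emph{error probability} is $P_e=\Pr(\hat W\ne W)$. A session that never stops counts as an error. A number $R>0$ is \emph{achievable} if for every $\epsilon>0$ some code has rate above $R-\epsilon$ and $P_e<\epsilon$ against every Byzantine strategy. Rate zero is achievable by convention. The \emph{capacity} $C^{\mathrm{byz}}$ is the supremum of the achievable rates.

\section{Fusion Capacity}\label{sec:main}

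\emph{Theorem (Kosut and Tong \cite{KT}):} In the model of Section~\ref{sec:model},
\[
C^{\mathrm{byz}}=
\begin{cases}
C,&\beta<1/2,\\
0,&\beta\ge1/2.
\end{cases}
\]

Subsection~\ref{sub:converse} proves the two upper bounds. Subsection~\ref{sub:strategy} gives the protocol, Subsection~\ref{sub:events} bounds its error probability, and Subsection~\ref{sub:rate} chooses its parameters.

\subsection{Converse}\label{sub:converse}

We first show that $C^{\mathrm{byz}}\le C$ for every $\beta$. Since $N$ is random, we spell out the standard variable-length form of Fano's argument \cite{Bur,PPV}. Fix any Byzantine strategy. Let $Z_t=Y_t$ for $t\le N$, let $Z_t$ be a blank for $t>N$, and write $Z^t=(Z_1,\ldots,Z_t)$. The pair $(U,Z^{t-1})$ determines whether $N\ge t$. Given a value of this pair for which $N\ge t$, the chain $W\to X_t\to Y_t$ is Markov with second link $q$. Given any other value, $Z_t$ is blank. Hence
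\begin{align*}
I(W;U,Z^\infty)&=\sum_{t\ge1}I(W;Z_t\mid U,Z^{t-1})\\
&\le C\sum_{t\ge1}\Pr(N\ge t)=C\,\mbbE(N).
\end{align*}
Let $h$ be the binary entropy function. If $P_e<\epsilon\le1/2$, then Fano's inequality and $\log M\ge1$ give
\[
\bigl(1-\epsilon-h(\epsilon)\bigr)\log M\le C\,\mbbE(N).
\]
Letting $\epsilon\to0$ shows that no rate above $C$ is achievable.

Now let $\beta\ge1/2$ and fix any code. We use the attack of \cite{KT}. The Byzantine sensors draw $W'$ uniformly from the messages other than $W$, and each of them joins a set $S$ independently with probability $1/(2\beta)$. Thus $S$ contains each sensor of the network independently with probability $1/2$. The sensors in $S$ run the honest algorithm with message $W'$, and all others run it with $W$.

The triples $(W,W',S)$ and $(W',W,S^c)$ have the same distribution, and they assign the same message to every sensor. The law of $\hat W$ given the triple depends only on this assignment. Therefore $\Pr(\hat W=W)=\Pr(\hat W=W')$. These two events are disjoint, so $P_e\ge1/2$, and $C^{\mathrm{byz}}=0$.

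\subsection{Coding Strategy}\label{sub:strategy}

It remains to achieve $C$ when $\beta<1/2$, and we may assume $C>0$. Fix $0<R<C$, $\delta>0$, and positive integers $k$ and $v$. Shannon's coding theorem \cite[Thm.~7.7.1]{CT} provides a block code for $q$, of some length $n$, with $L=\lceil2^{nR}\rceil\ge2$ codewords, each of which is decoded incorrectly with probability at most $\delta$. Call the messages of this code \emph{packets}, and name two of them \emph{yes} and \emph{no}. Everything on the uplink is sent with this code.

Take $M=L^{v^2}$, and write $W$ as $v$ \emph{chunks} $W_1,\ldots,W_v$ of $v$ packets each. Sensors $1,\ldots,k$ form the \emph{committee}. Starting from $i=j=1$, the fusion center repeats the following round for as long as $i\le v$ and $j\le k$.
\begin{enumerate}
\item Sensor $j$ is asked to send $W_i$. Let $V$ be the chunk that the fusion center decodes.
\item The fusion center announces $(i,V)$ over the polling channel. Each committee member in turn is asked for one packet: \emph{yes} if $V=W_i$, and \emph{no} otherwise.
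\item If more than $k/2$ of these packets are decoded as \emph{yes}, the fusion center \emph{accepts}: it sets $\hat W_i=V$ and increases $i$ by one. Otherwise it increases $j$ by one.
\end{enumerate}
The output is $\hat W=(\hat W_1,\ldots,\hat W_v)$, with any unset chunk given a fixed default value.

Every round increases $i+j$ by one, so there are fewer than $v+k$ rounds. Every round uses $v+k$ packets. Hence, whatever the channel and the Byzantine sensors do,
\begin{equation}\label{eq:count}
\text{at most $(v+k)^2$ packets are sent.}
\end{equation}

\subsection{Error Events and Error Probability Analysis}\label{sub:events}

Only two things can go wrong.
\begin{itemize}
\item $\Amsc_1$: At least half of the committee is Byzantine.
\item $\Amsc_2$: Some packet sent by an honest sensor is decoded incorrectly.
\end{itemize}

\begin{lemma}\label{lem:error}
For $\beta<1/2$ and every Byzantine strategy,
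\begin{equation}\label{eq:error}
P_e\le\frac{1}{k(1-2\beta)^2}+(v+k)^2\delta.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Suppose that neither event occurs. Then the honest members are a majority and their votes are received correctly, so $V$ is accepted if and only if $V=W_i$. When sensor $j$ is honest, $V$ does equal $W_i$, so $j$ never moves past an honest sensor. The committee contains one, so the session ends with all $v$ chunks accepted, and $\hat W=W$. Thus $P_e\le\Pr(\Amsc_1)+\Pr(\Amsc_2)$.

The number of Byzantine members has mean $k\beta$ and variance at most $k/4$, so Chebyshev's inequality gives $\Pr(\Amsc_1)\le1/(k(1-2\beta)^2)$. An honest sensor fixes its whole codeword before it starts to send it, and the channel is memoryless. So, conditioned on any past, its packet is decoded incorrectly with probability at most $\delta$. A union bound over the packet positions counted in \eqref{eq:count} gives $\Pr(\Amsc_2)\le(v+k)^2\delta$.
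\end{IEEEproof}

\subsection{Code Rate}\label{sub:rate}

We have $\log M\ge v^2nR$, and $N\le(v+k)^2n$ by \eqref{eq:count}. Therefore
\begin{equation}\label{eq:rate}
\frac{\log M}{\mbbE(N)}\ge R\left(\frac{v}{v+k}\right)^2.
\end{equation}
Given $\epsilon>0$, take $R\in(0,C)$ with $R>C-\epsilon$. Choose $k$ so that the first term of \eqref{eq:error} is below $\epsilon/2$. Next choose $v$ so that the right side of \eqref{eq:rate} exceeds $C-\epsilon$. Finally choose $\delta$ so that the second term of \eqref{eq:error} is below $\epsilon/2$. The resulting code has rate above $C-\epsilon$ and $P_e<\epsilon$ against every Byzantine strategy. So $C$ is achievable, and the theorem is proved.\hfill$\blacksquare$

\section{Conclusion}\label{sec:conc}

The direct part of the Kosut--Tong theorem comes down to a count: $(v+k)^2$ packets suffice to deliver $v^2$, provided that the committee has an honest majority and its honest members are heard correctly. Once the sensors are numbered, the protocol uses no randomness, and its length is bounded in every session as well as on average.

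The same count achieves $C$ in two variants raised at the end of \cite{KT}. In a finite network with fewer than half of the sensors Byzantine, let the committee be the whole network. Then $\Amsc_1$ cannot occur, wherever the Byzantine sensors are placed.

For the second variant, studied in \cite{KTA}, suppose that each sensor is independently Byzantine with probability $\beta$, correctly informed with probability $\gamma>\beta$, and misinformed otherwise. Assume that the misinformed sensors follow the protocol with mutually independent uniform messages. In step 3, replace $k/2$ by $\tau k$, where $\beta<\tau<\gamma$. With probability tending to one as $k\to\infty$, the committee has more than $\tau k$ correctly informed members and at most $\tau k-1$ Byzantine ones. Except with probability at most $vk^2L^{-v}\le vk^22^{-v}$, which vanishes as $v\to\infty$, no two misinformed members agree on any chunk. Except with probability at most $(v+k)^2\delta$, every packet from a non-Byzantine sensor is decoded correctly. When all three conditions hold, a true chunk gets more than $\tau k$ votes and a false one at most $\tau k$. So only true chunks are accepted, and $j$ never passes a correctly informed sensor. The bound \eqref{eq:rate} is unchanged, and choosing $k$, $v$, $\delta$ in that order again achieves $C$.

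\end{document}
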